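# Interactive Search over Categorical Attributes When Close Tuples Cannot Be Compared

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Wong and Xie search for a user's favorite tuple by pairwise questions on data with categorical attributes. Their experiments suggest that little is lost if the user sometimes cannot compare tuples of similar utility. We show that the worst-case loss is polynomial. Suppose that each categorical attribute has at most $s$ values, that the user may decline any question with utility gap at most $\delta$, and that the output must be within $\lambda\delta$ of the best tuple, where $\lambda\ge1$.**

**For two categorical attributes and at most one numerical attribute, with $\delta$ given, we present an algorithm that asks $\tilde O(s^{1+1/\lfloor\lambda\rfloor})$ questions. This is optimal up to logarithmic factors for $\lfloor\lambda\rfloor\in\{1,2,3,5\}$, and for every fixed $\lambda$ under Erdős's girth conjecture. For three categorical attributes, we prove an unconditional lower bound of $\Omega(s^{1+1/(2\log_2\lambda+12)})$. Thus, a nearly linear number of questions achieves $\lambda=O(\log s/\log\log s)$ with two attributes, but forces $\lambda\ge s^{\Omega(1/\log\log s)}$ with three. The lower bounds also hold for users who answer close questions wrongly.**

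***Index Terms*—user interaction, categorical attribute, lower bound, girth, rainbow cycle**

## I. Introduction

A categorical attribute, such as the brand of a car, has no order on which all users agree. Wang, Wong and Xie [1] formulated *Interactive Search with Mixed Attributes (ISM)* for such data. The user gives each categorical value a hidden score, and the utility of a tuple adds these scores to a linear function of its numerical attributes. The system displays two tuples at a time and asks which is better.

Additivity lets the system discard tuples that it has never displayed. Suppose that Nora is choosing among the cars in Table I. If she prefers $p_1$ to both $p_2$ and $p_3$, she must also prefer it to $p_4$.

**Table I: Four cars**

| Car | Brand | Color |
|---|---|---|
| $p_1$ | Volvo | Gray |
| $p_2$ | Mazda | Gray |
| $p_3$ | Volvo | Red |
| $p_4$ | Mazda | Red |

Now suppose that Nora cannot perceive a utility gap of $\delta$ or less, and declines both questions. Then $p_4$ may be better than $p_1$ by $2\delta$. Longer inferences accumulate more uncertainty, so the system must ask more questions or accept a worse result. We call the accepted loss, in units of $\delta$, the *slack*.

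The confidence study in [1, Appendix C] let a simulated user decline close questions with probability one half, and observed only a small effect. Wrong answers were left as future work. We ask how far such robustness can be guaranteed when the user may decline every close question.

**Contributions.** Let $s$ bound the number of values of each categorical attribute.

- For two categorical attributes, we give a lower bound in terms of graphs without short cycles (Theorem 1).
- For two categorical attributes and at most one numerical attribute, we give algorithm *Ladder-Search*. It attains any integer slack $k\ge1$ with $\tilde O(s^{1+1/k})$ questions, whatever the range of the utilities (Theorem 2). The optimal exponents at slack $1,2,3,5$ are therefore $2,\ 3/2,\ 4/3,\ 6/5$. A polynomial improvement at any other fixed slack would refute the girth conjecture.
- On the same datasets, if the user makes persistent mistakes on close questions, the optimal exponent at fixed slack $\lambda$ is $1+\Theta(1/\lambda)$ as $\lambda$ grows (Theorems 1 and 3).
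- For three categorical attributes, the exponent is at least $1+1/(2\log_2\lambda+12)$. The hard datasets are uniformly random ones of suitable density. On them, no algorithm beats a sequential scan by more than a factor of five (Theorem 4 and Corollary 2).

Section II reviews earlier work, and Section III defines the problem. Section IV treats two categorical attributes, and Section V treats three or more. Section VI concludes. The proofs are in the Appendix.

## II. Related Work

For categorical data with attribute cardinalities $s_i$ and exact answers, [1] gave algorithm *SP-Tree*, which asks $O(s_1+\prod_{i\ge2}s_i^2)$ questions. The lower-bound instance of [1] needs $s_1=\Omega(\prod_{i\ge2}s_i^2)$, so it does not cover attributes of equal cardinality. In that regime much better bounds are known. Building on the inference dimension of Kane, Lovett, Moran and Zhang [2] (see also [3]), Cohen-Addad et al. [4, Theorem 1.1] find the best of $n$ subsets of an $S$-element set with $O(S\log^2S\log n)$ comparisons. For a fixed number of categorical attributes, this is $\tilde O(s)$ questions. Our lower bounds show that no such guarantee survives at constant slack once close questions can be declined.

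The closest work is by Zhang, Tatti and Gionis [5]. They allow ties below a threshold, a model that goes back to Luce [6]. Their bound [5, Theorem 3] grows at least linearly with the size of the largest set of pairwise tied tuples, and they note that it is vacuous in the worst case. Ajtai et al. [7] and Acharya et al. [8] study imprecise comparisons among unstructured items, where a linear number of comparisons is unavoidable.

In misspecified linear bandits, [9] and [10] hide one good action among nearly orthogonal feature vectors. Lemma 1 uses the same hiding principle. Their construction does not apply here, since two tuples with few attributes are far from orthogonal as soon as they share a value.

We also borrow tools from graph theory. Ball growing and the girth obstruction come from graph spanners [11], [12], and we apply two theorems of Janzer [13] on rainbow cycles. Our sampling arguments follow [2], [3] and sample compression [14].

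Compared with these studies, our upper bound has no dependence on the number of tied tuples, and our lower bounds hold with only two or three attributes. To our knowledge, neither the tradeoff between slack and questions nor the separation between two and three attributes was known.

## III. Problem Definition

### A. Terminologies

The input is a set $\mathcal D$ of $n$ tuples with $d$ categorical attributes, each having at most $s\ge2$ values. Values of different attributes are regarded as distinct. As in [1], a *utility function* has the form
$$f(p)=\sum_{i=1}^{d}g(p_{cat}[i])+u_{num}\cdot p_{num}.$$
The scores $g$ are unknown. The numerical weights, if there are any, are nonnegative and sum to 1. We allow negative scores, since adding a constant to all scores changes no utility difference.

A question displays two tuples of $\mathcal D$. Given a threshold $\delta>0$, tuples $p,q$ are *close* if $|f(p)-f(q)|\le\delta$. On a pair that is not close, the user picks the better tuple. We consider two behaviors on close pairs.

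- A *hesitant* user either picks a tuple that is at least as good as the other, or declines. This choice may depend on the interaction so far.
- An *erring* user always picks a tuple. The pick is arbitrary, but it is fixed in advance for each pair.

We divide all utilities by $\delta$, so that **$\delta=1$ from now on**. Without numerical attributes, this does not require knowing $\delta$. We write $\ell=\lceil\log_2(2s)\rceil$, and $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$.

### B. Problem ISM with Slack

**Problem 1.** Given $\mathcal D$ and a slack $\lambda\ge1$, find with few questions a tuple $c\in\mathcal D$ such that $f(p)\le f(c)+\lambda$ for all $p\in\mathcal D$.

We say that a dataset *requires* $Q$ questions if every randomized algorithm that succeeds with probability at least $2/3$ for each user asks at least $Q$ questions in the worst case. All our lower bounds hold separately for hesitant users and for erring users. They are stated for purely categorical data, and they extend to mixed data by adding constant numerical columns.

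**Lemma 1.** Let $\mathcal D$ be purely categorical and $\emptyset\ne\mathcal P\subseteq\mathcal D$. Suppose that there are utility functions $f_p$, for $p\in\mathcal P$, such that

1. under $f_p$, the utilities of all tuples other than $p$ lie in an interval of length 1; and
2. for each $c\in\mathcal D$, we have $f_p(p)>f_p(c)+\lambda$ for at least $5/6$ of the tuples $p\in\mathcal P$.

Then $\mathcal D$ requires $|\mathcal P|/4$ questions at slack $\lambda$.

For $d=2$, we view values as vertices and tuples as edges of a bipartite graph. Let $z_k(N)$ be the largest number of edges in a bipartite graph with $N$ vertices on each side and no cycle of length at most $2k$.

**Theorem 1.** Let $k\ge1$ be an integer and $s\ge6$. Some dataset with two categorical attributes requires $\frac32z_k(\lfloor s/6\rfloor)$ questions at every slack $\lambda<k+1$.

Erdős's girth conjecture states that $z_k(N)=\Omega(N^{1+1/k})$ for each fixed $k$. It is known for $k=1,2,3,5$, by complete bipartite graphs, projective planes, and generalized quadrangles and hexagons [15], [16]. For all $k$ and $N$, the standard deletion argument gives
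$$z_k(N)\ge\tfrac12N^{1+1/(2k)}.\tag{1}$$

## IV. Search with Two Categorical Attributes

In this section, $d=2$ and there is at most one numerical attribute. The weight of that attribute is then 1. Hence a tuple $p$ with values $a,b$ has utility
$$f(p)=g(a)+g(b)+\pi(p),$$
where $\pi(p)$ is known. Among tuples with the same two values, we keep one with the largest $\pi$. The dataset becomes a simple bipartite graph with at most $2s$ vertices and $n\le s^2$ edges. We fix an integer slack $k\ge1$.

Algorithm *Ladder-Search* repeatedly samples the remaining candidates and sorts the sample into classes of similar utility. Short cycles bound the utilities in the dense part of a class. For the sparse parts, we use cycles across classes, along which no uncertainty accumulates. Both arguments rest on few inequalities, so they also prune many tuples outside the sample.

### A. Information Maintenance

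We maintain a candidate set $\mathcal C$ and a *champion* $c$. A tuple $p$ *challenges* the champion by being displayed with it, and becomes the champion if the user picks it. For a hesitant user, $f(c)$ never decreases, and $f(p)\le f(c)+1$ holds from the challenge onward. In particular, a scan with $n-1$ questions attains slack 1.

A *fact* is an inequality $f(p)\le f(q)+\beta$ with $p,q\in\mathcal D$ and $\beta\in\{0,1,2\}$. It is *known* if it follows from the answers so far. A set of facts *settles* $p$ against $c$ if every utility function satisfying those facts has $f(p)\le f(c)+k$. This can be tested by linear programming.

**Definition 1.** A *ladder* is a sequence of disjoint tuple sets $X_1,\dots,X_L$, called *classes*, with separators $w_1,\dots,w_{L-1}\in\mathcal D$, for which the following facts are known.

1. $f(p)\le f(q)+2$ whenever $p,q$ are in the same class.
2. $f(p)\le f(w_i)\le f(q)$ whenever $p\in X_1\cup\dots\cup X_i$ and $q\in X_{i+1}\cup\dots\cup X_L$.

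Any subset of a ladder is again a ladder.

**Lemma 2.** With $O(m\log m)$ questions to a hesitant user, any $m\ge2$ tuples can be partitioned into $O(\log m)$ ladders.

Call a sequence of disjoint classes *thin* if, for one of the two attributes, no class contains two tuples with the same value of that attribute. An *exchange* of length $\nu\ge2$ in the sequence consists of distinct tuples $p_1,q_1,\dots,p_\nu,q_\nu$ with two properties. First, each $q_j$ with $j<\nu$ lies in an earlier class than $p_{j+1}$. Second, every utility function satisfies
$$f(p_1)\le f(q_\nu)+\sum_{j=1}^{\nu-1}\bigl(f(q_j)-f(p_{j+1})\bigr).\tag{2}$$
In a ladder, every term of the sum is at most zero. Thus $f(p_1)\le f(q_\nu)$, however long the exchange is.

**Lemma 3.** There is an integer $\kappa=O(s\ell^5)$ such that every thin sequence with at least $\kappa$ tuples contains an exchange. For each fixed integer $r\ge2$, some $\kappa_r=O_r(s^{1+1/r}\ell)$ tuples guarantee an exchange of length at most $2r$.

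A set $R$ *covers* $p$ if $p\in R$, or if $p$ is the tuple $p_1$ of an exchange whose other tuples all lie in $R$.

**Lemma 4.** In every thin sequence, some set of at most $2\kappa$ tuples covers at least half of the tuples. The same holds with $2\kappa_r$ if only exchanges of length at most $2r$ are allowed. In a thin ladder whose tuples have all challenged the champion, some set of at most $6\kappa$ known facts settles at least half of the tuples.

### B. Tuple Selection

Inside a dense class, we select questions along breadth-first trees. Let $\gamma=(2s)^{1/k}$.

**Lemma 5.** Let $G$ be a set of $M$ tuples from one class of a ladder, using $N$ values in total. Suppose that all of them have challenged the champion, and let $B\ge1$ be an integer. After $O(\gamma N+M/B)$ further questions, some set of $O(B\gamma N\ell+M/B)$ known facts settles all of $G$.

The reason is that any response within a class, including a refusal, confines a utility difference to an interval of length 2. Adding $k-1$ such intervals gives an interval of length $2(k-1)$. Wherever its center lies, it bounds the resulting difference by $k-1$ in one of the two directions. The comparison with the champion costs the last unit of slack.

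It remains to select the sample. Given a family $\mathcal S$ of subsets of $\mathcal C$, call $Z\subseteq\mathcal C$ *representative* if every member of $\mathcal S$ that contains at least half of $Z$ contains at least a quarter of $\mathcal C$.

**Lemma 6.** If $|\mathcal S|\le\frac12e^{m/8}$ and $m\le|\mathcal C|$, then at least half of the $m$-element subsets of $\mathcal C$ are representative.

### C. Analysis

For a sufficiently large absolute integer constant $C_1$, set
$$B=C_1\ell,\qquad\Delta=\lceil B^2\gamma\ell\rceil,\qquad m=B\ell\Delta\kappa.$$
The *core* of a class is what remains of its graph after repeatedly deleting a vertex of degree at most $\Delta$. The family $\mathcal S$ has one member for each tuple $c'\in\mathcal D$ and each set of at most $C_0m/B$ facts: the candidates that these facts settle against $c'$. The absolute constant $C_0$ is fixed in the proof.

**Algorithm 1: Ladder-Search**

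```
Input: dataset D, integer slack k
C ← D;  c ← any tuple of D
while |C| > m do
    choose a representative Z ⊆ C with |Z| = m
    let every tuple of Z challenge c
    partition Z into ladders (Lemma 2)
    ask the questions of Lemma 5 on the core of every class
    remove from C all tuples that the known facts settle against c
let every tuple of C challenge c
return c
```

**Theorem 2.** Consider a dataset with two categorical attributes and at most one numerical attribute, a given threshold, and an integer $k\ge1$. For every hesitant user, *Ladder-Search* attains slack $k$ with $O(s^{1+1/k}\ell^{12})$ questions. The implied constant is absolute.

Finding $Z$ by exhaustive search needs no questions and makes the algorithm deterministic. If $Z$ is instead drawn at random, the output is still always correct and the bound holds in expectation. The expected running time is then polynomial on rational input.

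**Corollary 1.** In the setting of Theorem 2, fix $\lambda\ge1$ and let $k=\lfloor\lambda\rfloor$. The optimal worst-case number of questions is $\tilde\Theta(s^{1+1/k})$ if $k\in\{1,2,3,5\}$, or more generally if the girth conjecture holds for $k$. Unconditionally, and also for $\lambda$ growing with $s$, it lies between $\Omega(s^{1+1/(2k)})$ and $\tilde O(s^{1+1/k})$.

### D. Users Who Make Mistakes

With an erring user, every term of the sum in (2) may be slightly positive. Short exchanges keep the total small.

**Theorem 3.** Consider the datasets of Theorem 2 with a given threshold, and fix an integer $r\ge2$. For every erring user, a randomized algorithm always attains slack $4r+2$ and asks $O_r(s^{1+1/r}\ell^4)$ questions in expectation.

By Markov's inequality, Theorem 1 and (1), the optimal exponent for erring users is $1+\Theta(1/\lambda)$ for fixed $\lambda\ge10$.

## V. Search with Three or More Categorical Attributes

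### A. Preliminaries

To hide a good tuple, we raise the scores of its values and cancel the effect on every other tuple that shares one of them. With two attributes, the whole correction falls on the one remaining value, and it can shrink only additively as it spreads. With $d\ge3$ attributes, it can be divided among $d-1$ values, so it shrinks geometrically.

The *incidence graph* of a categorical dataset joins each tuple to its $d$ values. A walk is *non-backtracking* if it never immediately reverses a step. Let $b_j(p,q)$ count the non-backtracking walks of length $2j$ from tuple $p$ to tuple $q$. The usual recurrence for such walks gives the following identity.

**Lemma 7.** For every $p\in\mathcal D$ and integer $t\ge1$, there is a utility function with
$$f(q)=d\cdot\mathbf 1[q=p]+\Bigl(\frac{-1}{d-1}\Bigr)^{t}b_{t+1}(p,q)\qquad\text{for all }q\in\mathcal D.$$

### B. Analysis

Fix $d\ge3$ and $\eta\in(0,1)$, and put $\mu=2^{\lceil2/\eta\rceil}$. Let the integer $t\ge1$ and the real $\theta\ge1$, which may depend on $s$, satisfy
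$$(d\theta)^{t+1}\le s^{1-\eta}.\tag{3}$$
Form a random dataset by including each of the $s^d$ value combinations independently with probability $\theta/s^{d-1}$. Below, $o(1)$ refers to $s\to\infty$ and is uniform in $t$ and $\theta$.

**Lemma 8.** Under (3), with probability $1-o(1)$, all but $o(s)$ tuples $p$ satisfy $b_{t+1}(p,q)\le\mu$ for every $q$.

**Theorem 4.** Under (3), with probability $1-o(1)$, the random dataset has $n=(1+o(1))\theta s$ tuples and requires $n/5$ questions at every slack $1\le\lambda\le(d-1)^t/\mu$.

**Corollary 2.** For all sufficiently large $s$ and all $\lambda\ge1$, some dataset with three categorical attributes requires
$$\Omega\bigl(s^{1+1/(2\log_2\lambda+12)}\bigr)$$
questions at slack $\lambda$. Consequently, $\tilde O(s)$ questions force slack $s^{\Omega(1/\log\log s)}$ in the worst case.

In contrast, by Corollary 1, slack $\lceil\log s/\log\log s\rceil$ is attainable with $\tilde O(s)$ questions for two categorical attributes and a hesitant user. Slack of this order is also necessary there.

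## VI. Conclusion

A user who cannot compare close tuples makes interactive search polynomially harder. For hesitant users, two categorical attributes and at most one numerical attribute, we determined the exponent at every fixed slack for which the girth conjecture holds. A third categorical attribute makes the exponent approach 1 much more slowly as the slack grows.

We have no matching upper bound for $d\ge3$. Merging the attributes into two groups and applying Theorem 2 gives only $\tilde O(s^{\lceil d/2\rceil(1+1/k)})$ for fixed $d$. Our logarithmic factors are large, and we make no claim of practical efficiency. Finally, our lower bounds for hesitant users rely on a user who declines all close questions. They do not contradict the experiment of [1], where such questions are declined at random.

## Appendix: Proofs

**Proof of Lemma 1.** Let the hesitant user decline every close question, and let the erring user answer every close question by one fixed order of $\mathcal D$. Take an algorithm that asks at most $Q$ questions, fix its random choices, and run it on the constant utility function. It displays at most $2Q$ tuples and returns some $c$.

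If $p$ is not displayed in this run, condition 1 shows that the run under $f_p$ is identical. By condition 2, the algorithm therefore succeeds for at most $2Q+|\mathcal P|/6$ of the functions $f_p$. Averaging over its random choices gives $2/3\le2Q/|\mathcal P|+1/6$, so $Q\ge|\mathcal P|/4$. □

**Proof of Theorem 1.** Let $\mathcal D$ consist of six disjoint copies of a graph attaining $z_k(\lfloor s/6\rfloor)$. Fix an edge $p=ab$, and let $h(x)$ be the distance from $a$ to $x$ in $\mathcal D\setminus\{p\}$. Define $f_p$ by
$$g(x)=\begin{cases}\max(k+1-j,0)&\text{if }h(x)=2j,\\-\max(k-j,0)&\text{if }h(x)=2j+1,\\0&\text{if }h(x)=\infty.\end{cases}$$
There is no cycle of length at most $2k$, so $h(b)$ is infinite, or odd and at least $2k+1$. Hence $g(b)=0$ and $f_p(p)=k+1$.

Consider any other edge. If it joins distances $2j$ and $2j+1$, its utility is 0 or 1. If it joins distances $2j+1$ and $2j+2$, or two unreachable vertices, its utility is 0. These are all the cases, since the graph is bipartite. In particular, all tuples in the other five copies have utility 0. Lemma 1 applies with $\mathcal P=\mathcal D$. □

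**Proof of (1).** Put $D=N^{1/(2k)}$. If $D<2$, a perfect matching suffices. Otherwise, take each edge with probability $D/N$. The expected number of cycles of length at most $2k$ is at most $\sum_{j=2}^kD^{2j}/(2j)\le N$. Deleting one edge from each leaves at least $ND-N\ge ND/2$ edges in expectation. □

**Proof of Lemma 2.** Insert the tuples one at a time into a sorted chain by binary search. As in [5], if a question is declined, set the new tuple aside and record the other tuple as its witness. Let the final chain be $y_1,\dots,y_K$, with nondecreasing utilities. Use the conventions $f(y_0)=-\infty$ and $f(y_{K+1})=\infty$.

Let $p$ have witness $y_w$. Regard $p$ as picked against $y_0$. It was not picked against $y_w$. Bisection, which needs no monotonicity of the answers, finds $i\le w$ such that $p$ was picked against $y_{i-1}$ and was not picked against $y_i$. A symmetric bisection finds $j\ge w$. Together they give
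$$f(y_{i-1})\le f(p)\le f(y_i)+1,\qquad f(y_j)-1\le f(p)\le f(y_{j+1}).$$
For a chain tuple, the same inequalities hold with $i=j$ equal to its index. In either case, $|f(p)-f(y_v)|\le1$ for all $v\in[i,j]$. We have asked $O(m\log m)$ questions.

Choose $h$ with $2^h\le j-i+1<2^{h+1}$, and a multiple $v$ of $2^h$ in $[i,j]$. Put $p$ in the ladder indexed by $(h,\ v/2^h\bmod4)$, and in its class indexed by $v$. There are at most $4(1+\log_2m)$ ladders. All members of a class are within 1 of $f(y_v)$, which gives property 1.

We also have $v-2^{h+1}\le i-1$ and $j+1\le v+2^{h+1}$. Class indices in one ladder differ by at least $2^{h+2}$. Hence, if class $v$ is not the last one, the tuple $y_{v+2^{h+1}}$ exists and separates the classes up to $v$ from the later classes. This gives property 2. □

**Proof of Lemma 3.** An edge coloring is *proper* if each color forms a matching. A cycle is *rainbow* if its edges have distinct colors. We use the following results [13, Theorems 1.4 and 1.6] on properly edge-colored simple graphs with $N$ vertices.

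- For fixed $r\ge2$, such a graph with no rainbow cycle of length $2r$ has $O_r(N^{1+1/r})$ edges.
- Such a graph with no rainbow cycle has $O(N\log^4N)$ edges.

Let $X$ be the set of tuples in the sequence. Place its nonempty classes, in order, at the leaves of a complete binary tree with $O(\ell)$ levels, padding with empty classes. Process the tree from the bottom. A leaf receives its class, and an internal node receives what its two children pass up. Each node removes pairs of tuples that share a value for as long as it can. It passes up the remainder, which is a matching. At most $s$ tuples remain at the root, so at least $(|X|-s)/2$ pairs are removed.

A removed pair $\{xa,xb\}$ defines a *link* $ab$, where $a\ne b$. Color the link by the node that removed the pair. At a leaf, thinness implies that the links form a matching. An internal node receives a union of two matchings, so its links have maximum degree at most 2 and split into three matchings. Keep a largest such matching at each node, and take the level with the most kept links. This gives a properly colored multigraph with $\Omega((|X|-s)/\ell)$ links on at most $2s$ vertices.

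Two parallel links form a rainbow cycle of length 2. If there are none, the quoted results apply. For suitable $\kappa$ or $\kappa_r$, we thus obtain a rainbow cycle, of length at most $2r$ in the second case. Let $\nu$ be its length.

Orient the cycle. For a link directed from $a$ to $b$ that comes from $\{xa,xb\}$, write $p=xa$ and $q=xb$. The scores cancel around the cycle, so every utility function satisfies
$$\sum\bigl(f(p)-f(q)\bigr)=\sum\bigl(\pi(p)-\pi(q)\bigr).$$
The right side does not depend on $g$. Reversing the orientation if necessary, assume that it is at most 0.

The pairs come from distinct nodes of one level, and hence from disjoint intervals of classes. Number them $(p_1,q_1),\dots,(p_\nu,q_\nu)$ from left to right. Then $q_j$ lies in an earlier class than $p_{j+1}$, and $\sum_jf(p_j)\le\sum_jf(q_j)$ is exactly (2). □

**Proof of Lemma 4.** We use the symmetry argument of [2]. Let $X$ be the set of tuples. If $|X|\le2\kappa$, take $R=X$. Otherwise, consider any $Y\subseteq X$ of size $2\kappa$. Fewer than $\kappa$ tuples $p\in Y$ are not covered by $Y\setminus\{p\}$, since otherwise Lemma 3 would give an exchange among those tuples.

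Choose $Y$ uniformly, then $p\in Y$ uniformly, and put $R=Y\setminus\{p\}$. Then $R$ covers $p$ with probability at least $1/2$. Given $R$, the tuple $p$ is uniform in $X\setminus R$. So some $R$ covers at least half of $X\setminus R$, as well as all of $R$. The proof for $\kappa_r$ is identical.

For the last claim, view $R$ as a ladder with no empty classes. For each $q\in R$, take the fact $f(q)\le f(c)+1$ and the at most two facts relating $q$ to the separators next to its class. These at most $6\kappa$ facts imply $f(q)\le f(q')$ whenever $q,q'\in R$ and $q$ is in an earlier class than $q'$. By (2), they imply $f(p)\le f(c)+1$ for every covered $p$. □

**Proof of Lemma 5.** Repeat the following step until no edge remains.

*Growing a ball.* Let $x_0$ be a non-isolated vertex of minimum degree $D$ in the current graph. Let $U_i$ be the ball of radius $i$ around it, and take the least $j\ge0$ with $|U_{j+1}|\le\gamma|U_j|$. Since $|U_k|\le2s=\gamma^k$, we have $j\le k-1$. We will settle all edges with an endpoint in $U_j$ and then delete $U_j$. The deleted balls are disjoint, so the sizes $|U_{j+1}|$ sum to at most $\gamma N$ over all steps.

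If $j=0$, the edges at $x_0$ are settled by their $D<|U_1|$ facts $f(p)\le f(c)+1$. Assume from now on that $j\ge1$.

*Questions.* Take a breadth-first tree of $U_{j+1}$ rooted at $x_0$. Compare each tree edge that is not at the root with the tree edge immediately above it. Divide the $D$ root edges into at most $B$ blocks of size at most $\lceil D/B\rceil$, and compare all pairs within each block.

This takes at most $|U_{j+1}|+D^2/B$ questions. The $D$ neighbors of $x_0$ lie in $U_j$, are pairwise non-adjacent, and have degree at least $D$. So the step deletes at least $D^2$ edges, and all steps together ask at most $\gamma N+M/B$ questions.

For a compared pair, let $\sigma(e,e')$ be $1$ if the user picks $e$, $-1$ if the user picks $e'$, and $0$ if the user declines. By property 1 of a ladder, two known facts give
$$|f(e)-f(e')-\sigma(e,e')|\le1.\tag{4}$$
Include these facts in our set. With $\sigma(e,e)=0$, inequality (4) also holds for $e=e'$.

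*Inference.* The graph is bipartite, so each edge $p$ to be settled joins a vertex at some depth $i\le j$ to a vertex $y$ at depth $i+1$. Let $e_1,\dots,e_i$ be the tree path to the former vertex, and put $e_{i+1}=p$. The scores of the intermediate vertices cancel:
$$\sum_{h=1}^{i+1}(-1)^{i+1-h}\bigl(f(e_h)-\pi(e_h)\bigr)=g(y)+(-1)^ig(x_0).$$
Group the edges by $y$ and by the block of $e_1$. Let $p,q$ be in one group, with paths $(e_h)$ and $(e'_h)$. Subtracting their identities gives
$$f(p)-f(q)=\Pi(p,q)+\sum_{h=1}^{i}(-1)^{i-h}\bigl(f(e_h)-f(e'_h)\bigr),$$
where $\Pi(p,q)=-\Pi(q,p)$ does not depend on $g$.

On each path, pair the terms with indices $(i,i-1),(i-2,i-3),\dots$. If $i$ is odd, the remaining term is $f(e_1)-f(e'_1)$, whose edges are in one block. For either parity, the sum consists of exactly $i$ differences to which (4) applies. Replace each difference by its $\sigma$, and call the resulting right side $\tau(p,q)$. Then $\tau(p,q)=-\tau(q,p)$, and our facts imply
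$$f(p)-f(q)\le\tau(p,q)+k-1.$$

Say that $q$ *dominates* $p$ if $\tau(p,q)\le0$. In that case, adding the known fact $f(q)\le f(c)+1$ settles $p$. Of any two members of a group, one dominates the other, and each member dominates itself. Hence every nonempty subset of a group has a member that dominates at least half of that subset. Greedily, $O(\ell)$ members dominate the whole group. Include their facts $f(q)\le f(c)+1$.

There are at most $B|U_{j+1}|$ groups in the step. Summing over all steps gives $O(B\gamma N\ell+M/B)$ facts. □

**Proof of Lemma 6.** Consider a set containing less than a quarter of $\mathcal C$. By Hoeffding's inequality for sampling without replacement [17], it contains at least half of a uniform $m$-element sample with probability at most $e^{-2m(1/4)^2}=e^{-m/8}$. Take a union bound over $\mathcal S$. □

**Proof of Theorem 2.** A removed tuple $p$ satisfies $f(p)\le f(c)+k$ at the time of removal, and $f(c)$ never decreases. Every other tuple challenges the champion at the end. So the output has slack $k$.

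We claim that in each iteration, $O(m/B)$ known facts settle at least half of $Z$.

A core with $M$ edges has $N\le2M/\Delta$ vertices, so $B\gamma N\ell\le2M/B$. By Lemma 5, all cores together cost $O(m/B)$ questions and are settled by $O(m/B)$ facts.

Every other edge was deleted together with a vertex that had at most $\Delta$ remaining edges in its class. Label the edge by the attribute of that vertex and by its position among those edges. Within a class, edges with the same label have distinct values of that attribute. Thus the deleted edges of each ladder split into at most $2\Delta$ thin ladders. Since $m<|\mathcal C|\le s^2$, there are $O(\ell)$ ladders. By Lemma 4, at least half of the deleted edges are settled by $O(\ell\Delta\kappa)=O(m/B)$ facts.

This proves the claim, with a bound $C_0m/B$ in which the absolute constant $C_0$ does not depend on $B$.

There are at most $3n^2$ facts in total, so
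$$|\mathcal S|\le n(3n^2+1)^{C_0m/B}=e^{O(\ell m/B)}\le\tfrac12e^{m/8}$$
once $C_1$ is large enough. The family $\mathcal S$ is determined before $Z$ is chosen, and Lemma 6 provides a representative $Z$. By the claim, whatever the user answers, the iteration removes at least a quarter of $\mathcal C$.

There are therefore $O(\ell)$ iterations, each with $O(m\ell)$ questions, followed by at most $m$ challenges. Since $\gamma\le2s^{1/k}$, we have $m=O(s^{1+1/k}\ell^{10})$, and the bound follows. A random $Z$ is representative with probability at least $1/2$, which gives the randomized version. □

**Proof of Corollary 1.** Theorem 2 attains slack $k\le\lambda$. Theorem 1 applies because $\lambda<k+1$. Combine it with $z_k(N)=\Omega(N^{1+1/k})$ where this holds, and with (1) otherwise. □

**Proof of Theorem 3.** We use randomized quicksort, as in [8], placing the tuples that lose to a pivot before it. If $p$ precedes $q$ in the output, some pivot $y$, possibly $p$ or $q$, satisfies $f(p)\le f(y)+1$ and $f(y)\le f(q)+1$. Hence
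$$f(p)\le f(q)+2\quad\text{whenever }p\text{ precedes }q.\tag{5}$$
The user's answers form a fixed tournament. In any set of $h$ tuples, at most $2a+1$ have at most $a$ wins within the set, and the same holds for losses. So for $h\ge8$, a random pivot leaves at most $7h/8$ tuples on each side with probability at least $1/4$. Sorting $m$ tuples thus takes $O(m\log m)$ expected questions.

Put $m=C\kappa_r\ell$ for a large constant $C$, and start with $\mathcal C=\mathcal D$. While $|\mathcal C|>m$, sort a uniform $m$-element sample $Z\subseteq\mathcal C$ and save its last tuple $w$. Remove every candidate $p$ for which the inequalities (5) imply $f(p)\le f(w)+4r$. At the end, sort the saved tuples together with the remaining candidates, and return the last one. By (5), the output has slack $4r+2$.

To count iterations, regard the sorted sample as a sequence of singleton classes, which is thin. By Lemma 4, some $R\subseteq Z$ with $|R|\le2\kappa_r$ covers at least half of $Z$ by exchanges of length $\nu\le2r$. By (2), the inequalities (5) on $R\cup\{w\}$ alone imply
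$$f(p_1)\le f(q_\nu)+2(\nu-1)\le f(w)+4r$$
for each such exchange. They imply the same bound for the members of $R$.

These inequalities, and the tuple $w$, are specified by a list of at most $2\kappa_r+1$ tuples. For each such list, put into $\mathcal S$ the set of candidates for which it implies the bound. Then $|\mathcal S|\le(n+1)^{2\kappa_r+1}\le\frac12e^{m/8}$. By Lemma 6, each iteration removes at least a quarter of $\mathcal C$ with probability at least $1/2$. The expected number of questions is $O(m\ell^2)=O_r(s^{1+1/r}\ell^4)$. □

**Proof of Lemma 7.** Write $b_j(q)=b_j(p,q)$, so that $b_0(q)=\mathbf 1[q=p]$. Let $a_j(x)$ count the non-backtracking walks of length $2j+1$ from $p$ to the value $x$.

Consider such walks that end at a value of $q$. Those whose last tuple is not $q$ correspond bijectively, by appending $q$, to the walks counted by $b_{j+1}(q)$. The others extend a walk counted by $b_j(q)$. There are $d$ extensions if $j=0$, and $d-1$ otherwise. Thus
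$$\sum_{x\in q}a_0(x)=b_1(q)+d\,b_0(q),\qquad\sum_{x\in q}a_j(x)=b_{j+1}(q)+(d-1)b_j(q)\quad(j\ge1).$$
Put $\omega=-1/(d-1)$ and $g(x)=\sum_{j=0}^t\omega^ja_j(x)$. Since $(d-1)\omega^j=-\omega^{j-1}$, the sum $\sum_{x\in q}g(x)$ telescopes to $d\,b_0(q)+\omega^tb_{t+1}(q)$. □

**Proof of Lemma 8.** Let $J=\lceil2/\eta\rceil$ and $H=(J+1)(t+1)$. By (3), $H=O(\log s)$.

*Counting small subgraphs.* A *pattern* is a list of $h\le H$ distinct value combinations in which each one after the first shares a value with an earlier one. We also require that, with at most $J$ exceptions, it shares a value with its immediate predecessor. If a pattern uses $v$ values, its incidence graph is connected and has a cycle space of dimension
$$\xi=(d-1)h+1-v.$$

Of the $dh$ entries of the pattern, $h-1+\xi$ repeat an earlier entry. Designate one repeat in each combination after the first, shared with the immediate predecessor when possible. The designated repeats and their sources can be specified in at most $d^hH^{2J}$ ways. The other repeats can be specified in at most $(dH^2)^\xi$ ways, and the new values in at most $s^v$ ways.

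A given pattern occurs in $\mathcal D$ with probability $(\theta/s^{d-1})^h$. So the expected number that occur with parameters $h,\xi$ is at most
$$sH^{2J}(d\theta)^h(dH^2/s)^\xi.$$
For $h_0\le H$ and constant $\xi_0$, the sum of this expression over $h\le h_0$ and $\xi\ge\xi_0$ is at most
$$s^{1-\xi_0}(d\theta)^{h_0}(\log s)^{O(1)}.\tag{6}$$

*Most walks are paths.* Call $p$ *bad* if some non-backtracking walk of length at most $2t+2$ from $p$ repeats a node. The tuples visited before the first repetition form a pattern that starts at $p$ and has $h\le t+1$ and $\xi\ge1$. By (3) and (6), the expected number of bad tuples is at most $s^{1-\eta}(\log s)^{O(1)}$. With probability $1-o(1)$, there are at most $s^{1-\eta/2}$ of them.

*Few paths have the same ends.* Suppose that two distinct tuples are joined by more than $2^J$ paths of length $2t+2$. Start a pattern with the $t+2$ tuples of one of these paths. Its incidence graph contains at most $2^\xi$ paths between the two ends, because their symmetric differences with one fixed path are distinct elements of the cycle space.

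Therefore, while $\xi<J$, some path between the ends uses a tuple outside the pattern. Append the first maximal run of consecutive new tuples on that path. This adds at most $t$ tuples and at most one exception. The run joins two tuples of a graph that was already connected, so $\xi$ increases.

After at most $J$ additions, we have a pattern with $\xi\ge J$ and $h\le t+2+Jt\le H$. By (3) and (6), the probability that such a pattern occurs is at most
$$s^{1-J+(1-\eta)(J+1)}(\log s)^{O(1)}=s^{2-\eta(J+1)}(\log s)^{O(1)}=o(1).$$

If $p$ is not bad, all walks counted by $b_{t+1}(p,q)$ are paths. In particular, $b_{t+1}(p,p)=0$. So with probability $1-o(1)$, every such $p$ has $b_{t+1}(p,q)\le2^J=\mu$ for all $q$. □

**Proof of Theorem 4.** The number of tuples is binomial with mean $\theta s\ge s$, so $n=(1+o(1))\theta s$ with probability $1-o(1)$. Let $\mathcal P$ be the set of $n-o(s)$ tuples given by Lemma 8. For $p\in\mathcal P$, let $f_p$ be the function of Lemma 7 multiplied by $(d-1)^t/\mu$.

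After this scaling, the second term in Lemma 7 lies in $[0,1]$ for all $q$ if $t$ is even, and in $[-1,0]$ for all $q$ if $t$ is odd. This gives condition 1 of Lemma 1. For every $c\ne p$,
$$f_p(p)-f_p(c)\ge\frac{d(d-1)^t}{\mu}-1\ge3\lambda-1>\lambda.$$
So condition 2 holds once $|\mathcal P|\ge6$. The dataset requires $|\mathcal P|/4\ge n/5$ questions for large $s$. □

**Proof of Corollary 2.** Take $d=3$ and $\eta=1/2$, so that $\mu=16$. Let
$$t=\lceil\log_2(16\lambda)\rceil,\qquad\theta=\tfrac13s^{1/(2t+2)}.$$
Then (3) holds, $\lambda\le2^t/\mu$, and $2t+2\le2\log_2\lambda+12$.

If $\theta\ge1$, Theorem 4 gives a dataset that requires $\Omega(\theta s)$ questions, as claimed. If $\theta<1$, it suffices to prove a lower bound of $\Omega(s)$. Take $s$ tuples with pairwise disjoint values, and let $f_p$ equal $\lambda+1$ on $p$ and 0 on the others. Lemma 1 gives $s/4$.

Finally, an algorithm with $\tilde O(s)$ questions must have $\log s/(2\log_2\lambda+12)=O(\log\log s)$. Hence $\log\lambda=\Omega(\log s/\log\log s)$. □
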